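\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,url}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\bt}{\bar t}

\begin{document}
\title{Redundancy versus Communication in Reliable Distributed Clustering:
Nearly Tight Bounds in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dataset of $n$ points in $\{1,\ldots,\Delta\}^d$ is stored on $s$ machines under a fixed assignment with at most $\ell$ copies of each point. Every machine sends one message. A coordinator must solve $k$-median or $k$-means, for $2\le k\le n$, although $t$ machines straggle and $b$ machines lie. Let $\bt=t+2b<\ell\le s$. We show that, for worst-case data and any fixed approximation factor above $1$, the best assignment needs
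\[
\tT\left(\frac{d}{\ell-\bt}+\frac{kd}{\ell-\bt+(s-\ell)(k/n)^{1/\ell}}\right)
\]
bits per machine, provided that $d\ge\max\{s(1+\bt/k),\,4\log_2(2k)\}$. Here $\tT$ hides polylogarithmic factors. For each individual assignment, a Hall-type condition determines the achievable message lengths up to a factor $\tO(\ell)$ and terms that are polylogarithmic in $d$. Our protocol uses public randomness independent of the data and returns a coreset. Its decoder uses exhaustive search when $b>0$.
\end{abstract}

\section{Introduction}

A large dataset is usually clustered in two steps. Each of $s$ compute nodes summarizes the points that it stores, and a coordinator clusters the union of the summaries \cite{GMMO,BEL}. A summary is a set of local centers or a local coreset. To find $k$ centers in $\R^d$, every node therefore sends at least $kd$ numbers.

If some nodes fail to respond, entire clusters may be lost. Gandikota, Mazumdar and Rawat \cite{GMR} addressed this by storing each point on several nodes. They gave a condition on the assignment under which the surviving summaries can be reweighted to represent the whole dataset. Their algorithms achieve a factor of about $3$ for $k$-median from $k$ centers per node, and a factor close to $1$ from one coreset per node. They asked how communication trades off against the approximation factor, and whether Byzantine nodes can be tolerated. Bulusu et al.\ \cite{BGMRV} later obtained constant factors in the presence of Byzantine nodes.

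These works use redundancy as protection against faults. We show that it also reduces communication, and in high dimension we determine by how much. Suppose that each point has at most $\ell$ copies, that $t$ nodes straggle, and that $b$ nodes are Byzantine. For $\bt=t+2b<\ell\le s$ and $2\le k\le n$, put
\begin{equation}\label{eq:lambda}
\lambda^*=\frac{1}{\ell-\bt}+\frac{k}{\ell-\bt+(s-\ell)(k/n)^{1/\ell}}.
\end{equation}
The data lie on an integer grid. They may be chosen with knowledge of the assignment, but not of the public coins. If $d\ge4\log_2(2k)$, every assignment needs $\Omega(\lambda^*d)$ bits per node for any finite approximation factor. If also $d\ge s(1+\bt/k)$, a suitable assignment yields an $\eps$-coreset in one round from $\tO(\eps^{-8}\lambda^*d)$ bits per node (cf.~Section~\ref{subsec:construction}). In this range of $d$, all constant approximation factors above $1$ thus have the same cost up to polylogarithmic factors. Two special cases illustrate the formula.
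\begin{itemize}
\item Let $n=ks$, $k\ge s$ and $\bt=0$. The cost is $\tT(kd)$ with one copy, $\tT(kd/\sqrt s)$ with two copies, and $\tT(kd/s^{2/3})$ with three.
\item Let $\ell=\bt+1$, the least possible redundancy, and suppose $\ell\ge\log_2(n/k)$. The cost is $\tT(d+kd/(s-\bt))$. When $s-\bt\ge k$, each node sends the equivalent of polylogarithmically many vectors.
\end{itemize}
We also treat each assignment separately. A Hall-type condition on the message lengths is necessary, and it becomes sufficient after multiplying the lengths by $\tO(\ell)$ and adding terms that are polylogarithmic in $d$ (cf.~Section~\ref{subsec:every}). This resembles the Slepian--Wolf theorem \cite{SW}: nodes that cannot coordinate nearly meet the cut-set bounds.

The difficulty is that a node cannot tell which of its points matter globally. It sees about $k$ candidates and can afford to send far fewer. In our protocol it sends short labels for the candidates, along with random linear measurements of all of them. From the labels, the coordinator identifies a global sample that does not depend on which nodes respond. It then reads each sampled point from several of its holders. The other candidates act as interference, and the coordinator cancels them using its current estimate of the sample (cf.~Section~\ref{subsec:coreset}).

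Without faults or redundancy, Chen et al.\ \cite{CSWZ} proved an $\Omega(sk)$ lower bound on total communication. Cohen-Addad et al.\ \cite{CWWZ} construct coresets with $\tO(sk+kd/\eps^4)$ bits in total, but their protocol is interactive. Charikar and Waingarten \cite{CW} give sketches of size polylogarithmic in $d$ that estimate the optimal cost without recovering centers. Prabhu et al.\ \cite{PSS} study a different fault model, in which entries of a coreset are corrupted. For computing sums, gradient coding \cite{TLDK} has the tradeoff $d/(\ell-\bt)$ \cite{YA,JM}, which matches the first term of \eqref{eq:lambda}.

Several of our tools are known. Hall conditions on replicated storage, and the associated counting and expansion arguments, come from batch codes \cite{IKOS,PSW}. Sampling by heavy grid cells follows \cite{FS,BFLSY}, and our analysis of the sample subtracts the cost of a rough solution as in \cite{FL}. Recovering a known set of entries from linear measurements is the set query problem \cite{Price}. Noisy recovery of sampled vectors from sketches appears in \cite{MRWZ}. Our contribution is to carry out this recovery when the assignment dictates which points each measurement may involve, and when both the data and the faults are adversarial.

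\section{Background}\label{sec:background}

\subsection{Distributed clustering}
The dataset $P$ consists of $n$ indexed points of $[\Delta]^d$, where $\Delta\ge2$. Repetitions are allowed, and we use the same letter for a point and its index. Throughout, $2\le k\le n$. For a set $T$ with weights $w$ and a set of centers $C\subset\R^d$, let
\[
\cost(T,C,w)=\sum_{x\in T}w_x\,\dist(x,C)^z,
\]
where $z=1$ for $k$-median and $z=2$ for $k$-means. We omit unit weights. Let $\OPT$ be the minimum of $\cost(P,C)$ over $|C|\le k$. If $\OPT>0$, two distinct grid points share a center, so $\OPT\ge1/2$.

An assignment matrix $A\in\{0,1\}^{s\times n}$ gives each point $x$ a set of \emph{holders} $\cala_x\subseteq[s]$. Node $i$ stores $P_i=\{x:i\in\cala_x\}$. We write $\cala(S)=\bigcup_{x\in S}\cala_x$. The \emph{redundancy} of $A$ is $\max_x|\cala_x|$.

\subsection{Coresets and embeddings}
\begin{definition}
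For $0<\eps<1/3$, a weighted set $(T,w)$ is an $\eps$-coreset of $P$ if $|\cost(T,C,w)-\cost(P,C)|\le\eps\,\cost(P,C)$ for every nonempty $C\subset\R^d$ with $|C|\le k$.
\end{definition}
An optimal solution for an $\eps$-coreset is a $\frac{1+\eps}{1-\eps}$-approximate solution for $P$.

Let $L=\lceil\log_2(nds\Delta/\eps)\rceil$. The notation $\tO$ hides powers of $L$. \emph{With high probability} means with failure probability at most $e^{-cL}$, where $c$ can be made any constant.

We use two embedding results. By the Johnson--Lindenstrauss lemma \cite{JL}, a suitably scaled random linear map $\phi:\R^d\to\R^{d'}$ with $d'=O(L)$ satisfies, with high probability,
\begin{equation}\label{eq:jl}
\|x-y\|\le\|\phi(x)-\phi(y)\|\le2\|x-y\|
\end{equation}
on any fixed set of $O(n)$ points. Narayanan and Nelson \cite{NN} show that for each $\gamma\in(0,1)$ there is a map $F:\R^d\to\R^{O(\gamma^{-2}\log n)}$ such that
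\begin{equation}\label{eq:terminal}
\|x-y\|\le\|F(x)-F(y)\|\le(1+\gamma)\|x-y\|\qquad\text{for all }x\in P,\ y\in\R^d.
\end{equation}

\subsection{Resilient distributed clustering}
The matrix $A$ is fixed and known to everyone. The nodes and the coordinator share random coins that are independent of $P$. Node $i$ sends one message of $W_i$ bits, computed from $P_i$ and the coins. An adversary who sees $A$, $P$ and all the coins erases up to $t$ messages and replaces up to $b$ others.

A protocol is \emph{$(t,b)$-resilient} if, for every $P$, with probability at least $0.9$ its output is correct under every action of the adversary. Computation is not restricted. We always write $\bt=t+2b$ and assume $\bt<s$. Our question is the following: \emph{how short can the messages of a resilient clustering protocol be, for a given assignment and for the best assignment of redundancy $\ell$?}

\section{Main Results}
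We begin with two properties of an assignment. The first is necessary for clustering, and Sections~\ref{subsec:coreset} and~\ref{subsec:every} show that the second is sufficient. Section~\ref{subsec:construction} constructs assignments for which the resulting bounds meet. Proofs of lemmas that are not given here appear in the appendix.

\subsection{Properties of the data assignment}\label{subsec:assignment}
Let $m=(m_1,\ldots,m_s)$ be nonnegative rates. One may think of $m_i$ as the number of vectors that node $i$ can send. It may be less than $1$.

\begin{property}[Hall property]\label{prop:hall}
For every $\calr\subseteq[s]$ of size $s-\bt$ and every set $S$ of at most $k$ points,
\[
\sum_{i\in\cala(S)\cap\calr}m_i\ge|S|.
\]
\end{property}
For a common rate $m$, this says that $m\,(|\cala(S)|-\bt)\ge|S|$ whenever $1\le|S|\le k$.

\begin{lemma}\label{lem:converse}
Let $d\ge4\log_2(2k)$. If a $(t,b)$-resilient protocol returns $k$ centers with any finite approximation factor, then the rates $m_i=4W_i/d$ have Property~\ref{prop:hall}.
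\end{lemma}

A \emph{routing} of $S$ to $\calr$ is a family of numbers $f_{xi}\ge0$, for $x\in S$, with $\sum_if_{xi}=1$ and with $f_{xi}=0$ unless $i\in\cala_x\cap\calr$.

\begin{property}[Routing property]\label{prop:route}
All $m_i$ are positive, and for every $\calr$ of size $s-\bt$ and every set $S$ of at most $k$ points there is a routing of $S$ to $\calr$ with
\begin{equation}\label{eq:interference}
\sum_{i\in\cala_y\cap\calr}\frac1{m_i}\sum_{x\in S}f_{xi}^2\le1\qquad\text{for every point }y.
\end{equation}
\end{property}
The left side of \eqref{eq:interference} will measure how much an error in the position of $y$ disturbs the recovery of $S$. Both properties depend only on $A$, $m$, $k$ and $\bt$, and not on the data.

\begin{lemma}\label{lem:hallroute}
If $A$ has redundancy at most $\ell$ and positive rates $m$ have Property~\ref{prop:hall}, then the rates $\ell m$ have Property~\ref{prop:route}.
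\end{lemma}
\begin{proof}
The max-flow min-cut theorem gives a routing with $\sum_xf_{xi}\le m_i$ for all $i$. Since $f_{xi}^2\le f_{xi}$, each of the at most $\ell$ terms in \eqref{eq:interference} is at most $1/\ell$ for the rates $\ell m$.
\end{proof}

\subsection{Straggler-resilient coresets from linear measurements}\label{subsec:coreset}
Here the coordinator receives correct messages from a set $\calr$ of $s-\bt$ nodes. Let $\eps_0=c\,\eps/L^3$ for a small constant $c$, and let $H=\lceil\log_2n\rceil$. With sufficiently large constants, chosen in this order, let
\[
K=\Theta(kL^3),\quad \Lambda=\Theta(L\eps_0^{-6}),\quad M=\Theta\Big(\frac{\Lambda KL}{k\eps_0^2}\Big),\quad J=\Theta(L),\quad \tau=\Theta((\bt+1)L).
\]
Note that $M=\tO(\eps^{-8})$. Put $N_i=\lceil M(m_i(d+\tau)+\tau)\rceil$.

The nodes try $O(L)$ \emph{guesses} $\eta$ for $\OPT/k$. These are $\eta_0,2\eta_0,4\eta_0,\ldots$, starting from $\eta_0=1/(2K)$ and ending above $nd\Delta^2$. The following definitions refer to one guess.

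\paragraph{Cells and levels.} For $0\le j\le H$, let
\[
\rho_j=\eta^{1/z}2^{-j},\qquad q_j=\min\{1,\Lambda2^{-zj}\}.
\]
Take nested grids in $\R^{d'}$ with sides $a_j=\rho_j/\sqrt{d'}$ and a common shift that is uniform in $[0,a_0)^{d'}$. The \emph{$j$-cell} of $x$ is the cell of the $j$-th grid that contains $\phi(x)$. Each index $x$ also has two public labels $h_x$ and $g_x$. All labels are independent and uniform in $[0,1]$.

A $j$-cell is \emph{heavy} if it contains at least $q_j2^{zj}=\min\{2^{zj},\Lambda\}$ points $x\in P$ with $h_x\le q_j$. Every nonempty $0$-cell is heavy, and so is the parent of a heavy cell. The \emph{level} $j(x)$ is the largest $j$ for which the $j$-cell of $x$ is heavy. Put
\[
r_x=\rho_{j(x)},\qquad \Sigma=\sum_{x\in P}2^{-zj(x)},\qquad\text{so that}\qquad\sum_{x\in P}r_x^z=\eta\Sigma.
\]
A \emph{leaf} is a heavy cell with no heavy child. Attach $x$ to the first leaf, in a fixed order, that is contained in its $j(x)$-cell. The points attached to one leaf form a \emph{group}. We denote the group of $x$ by $B(x)$.

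\paragraph{The sample.} Define
\[
T=\{x:g_x\le q_{j(x)}\},\qquad w_x=1/q_{j(x)},\qquad \widehat\Sigma=\sum_{x\in T}w_x2^{-zj(x)}.
\]
The coordinator will recover the points of $T$ approximately. Split the points with $g_x\le q_j$ into
\[
S_j=\{x:g_x\le q_j,\ j(x)\le j\}\subseteq T,\qquad Y_j=\{y:g_y\le q_j,\ j(y)>j\}.
\]
At level $j$, the points of $S_j$ are decoded and those of $Y_j$ are interference. None of these sets depends on $\calr$.

\paragraph{Local lists.} A $j$-cell is \emph{crowded at node $i$} if it contains more than $2\cdot2^{zj}$ points of $P_i$. Let $D_{i,j}$ consist of the points of $P_i$ whose $j$-cell is not crowded at $i$, and let $D_{i,H+1}=P_i$. Node $i$ can compute
\[
X'_{i,j}=\{x\in D_{i,j}:h_x\le q_j\},\qquad X_{i,j}=\{x\in D_{i,j+1}:g_x\le q_j\}.
\]
Let $\mathbf x_{i,j}\in\R^{d|X_{i,j}|}$ be the concatenation of the points of $X_{i,j}$.

\paragraph{Estimates.} The coordinator keeps an estimate $\hat x^j$ for every $j$ and every $x\in S_j$. For $x\in T$ we abbreviate $\hat x^{j(x)}$ to $\hat x$. With $\omega_j=\rho_j^{z-2}/q_j$, define
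\begin{equation}\label{eq:potential}
\hat c_B=\frac{\sum_{x\in T\cap B}\omega_{j(x)}\hat x}{\sum_{x\in T\cap B}\omega_{j(x)}},\qquad
\Psi=\sum_{j=0}^H\omega_j\sum_{x\in S_j}\|\hat x^j-x\|^2.
\end{equation}
The vector $\hat c_B$ predicts the interfering points of group $B$. The error $\Psi$ is used only in the analysis. Algorithm~\ref{alg:main} gives the protocol. Its decoder reports failure if a step is undefined.

\begin{algorithm}[ht]
\caption{Straggler-resilient coreset}\label{alg:main}
\begin{algorithmic}[1]
\STATE For each guess and each $j$, node $i$ finds its crowded $j$-cells, $X'_{i,j}$ and $X_{i,j}$. If one of these lists exceeds a threshold $\Theta(\Lambda K)$, it sends only ``overflow'' for this guess.
\STATE Otherwise it sends the lists, describing each point by its index and its $H$-cell.
\STATE In that case it also sends $G_{i,j,\nu}\mathbf x_{i,j}$ for each $j$ and each $\nu\in[J]$, with entries rounded to $O(L)$ bits. The $G_{i,j,\nu}$ are independent public standard Gaussian matrices with $N_i$ rows.
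\STATE For each guess with no overflow in $\calr$, the coordinator finds the heavy cells, the indices of $T$, and $\widehat\Sigma$. It selects the smallest such guess with $\widehat\Sigma\le2K$.
\STATE It splits each $S_j$ into at most $\lceil|T|/k\rceil$ sets of size at most $k$ and routes each of them by Property~\ref{prop:route}. Call the combined routing $f^j$. It sets all $\hat x^j=0$.
\FOR{$\nu=1,\ldots,J$, simultaneously for all $j$}
\STATE Form $\mathbf v_{i,j}$ like $\mathbf x_{i,j}$, with $\hat y^j$ in place of $y\in S_j$ and $\hat c_{B(y)}$ in place of $y\in Y_j$.
\STATE Let $\mathbf u_{i,j}=N_i^{-1}G_{i,j,\nu}^{T}(G_{i,j,\nu}\mathbf x_{i,j}-G_{i,j,\nu}\mathbf v_{i,j})$, and let $\mathbf u_{i,j}[x]\in\R^d$ be its block for $x$.
\STATE For $x\in S_j$, add $\sum_if^j_{xi}\,\mathbf u_{i,j}[x]$ to $\hat x^j$.
\ENDFOR
\STATE For each $x\in T$, return the point of $[\Delta]^d$ nearest to $\hat x$, with weight $w_x$.
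\end{algorithmic}
\end{algorithm}

The first lemma shows that the lists identify the sample.

\begin{lemma}\label{lem:lists}
With probability at least $0.98$, the following hold.
\begin{enumerate}
\item[(a)] For every guess, two points in the same $j$-cell are within distance $\rho_j$. A heavy $j$-cell contains at least $2^{zj}/2$ points of $P$, and any other $j$-cell contains at most $2\cdot2^{zj}$.
\item[(b)] For every $\calr$ that contains a holder of each point, Step 4 selects a guess with
\[
\eta\le\max\{\eta_0,\,2\,\OPT/k\}\qquad\text{and}\qquad\Sigma\le4K.
\]
The coordinator learns the indices of $T$ and of each $S_j$, and the level and group of every listed point. Moreover, $S_j\cap P_i\subseteq X_{i,j}\subseteq S_j\cup Y_j$.
\end{enumerate}
\end{lemma}

Next, the sample preserves costs, and an accurate estimate of it predicts the interference.

\begin{lemma}\label{lem:sample}
Fix $\phi$, the shifts and $h$ so that Lemma~\ref{lem:lists}(a) holds, and fix a guess with $\Sigma\le4K$. With high probability over $g$, the following hold.
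\begin{enumerate}
\item[(a)] $|T|=O(\Lambda K)$ and $\sum_{x\in T}w_xr_x^z=O(\eta K)$. Every group $B$ has $\sum_{x\in T\cap B}w_x\in(1\pm\eps_0)|B|$.
\item[(b)] $|\cost(T,C,w)-\cost(P,C)|=O(\eps_0)\,(\cost(P,C)+\eta K)$ for all $C$ with $1\le|C|\le k$.
\item[(c)] For every $j$ and every choice of the estimates,
$\ \omega_j\sum_{y\in Y_j}\|y-\hat c_{B(y)}\|^2=O(\eta K+\Psi)$.
\end{enumerate}
\end{lemma}

The third lemma describes one decoding step. It is the only place where \eqref{eq:interference} is used.

\begin{lemma}\label{lem:step}
Fix $\calr$, $j$, $\nu$ and all coins used before iteration $\nu$, and assume Lemma~\ref{lem:lists}(b) holds. Let $e_y=y-\hat y^j$ for $y\in S_j$ and $e_y=y-\hat c_{B(y)}$ for $y\in Y_j$, as they stand before the iteration. With unrounded measurements, except with probability $(4s+n)e^{-\tau}$, the new errors $e^+_x$ satisfy
\[
\sum_{x\in S_j}\|e^+_x\|^2\le\frac{160\lceil|T|/k\rceil}{M}\sum_{y\in S_j\cup Y_j}\|e_y\|^2.
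\]
\end{lemma}

\begin{theorem}\label{thm:coreset}
Suppose that rates $m_i\le(ns)^{O(1)}$ have Property~\ref{prop:route}. In Algorithm~\ref{alg:main}, node $i$ sends
\[
\tO\big(\eps^{-8}(m_i(d+\bt)+k+\bt)\big)
\]
bits. For every $P$, with probability at least $0.9$, the output is an $\eps$-coreset of size $\tO(k\eps^{-6})$ simultaneously for all $\calr$ of size $s-\bt$.
\end{theorem}
\begin{proof}
For each guess and level, node $i$ sends $O(\Lambda K)$ list entries of $O(L^2)$ bits and $JN_i$ numbers of $O(L)$ bits. This gives the message length.

Property~\ref{prop:route} implies that each $\calr$ contains a holder of every point. Condition on the events of Lemma~\ref{lem:lists}, and on those of Lemma~\ref{lem:sample} for all guesses with $\Sigma\le4K$. These events do not involve the Gaussian matrices. There are at most $s^{\bt}$ sets $\calr$. By the choice of $\tau$, the bound of Lemma~\ref{lem:step} holds with high probability for all $\calr$, $j$ and $\nu$. With high probability all Gaussian entries are $O(L)$ in absolute value. Rounding then moves each update by at most $e^{-c'L}$, where $c'$ can be made any constant.

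Multiply the bound of Lemma~\ref{lem:step} by $\omega_j$, sum over $j$, and apply Lemma~\ref{lem:sample}(a) and (c). The rounding error is absorbed in the term $\eta K\ge1/2$, so one iteration gives
\[
\Psi^+\le O\Big(\frac{\Lambda KL}{kM}\Big)(\eta K+\Psi)\le\frac{\eps_0^2}{4}(\eta K+\Psi).
\]
Initially $\Psi\le e^{O(L)}$. Hence $\Psi\le\eps_0^2\eta K$ after $J$ iterations.

Let $\tilde x$ be the grid point returned for $x$, and let $\widetilde T$ be the output. Since $x$ is a grid point, $\|\tilde x-x\|\le2\|\hat x-x\|$. As $\omega_{j(x)}=w_xr_x^{z-2}$, we get
\[
Z:=\sum_{x\in T}w_x\|\tilde x-x\|^z=O(\eps_0^z\,\eta K).
\]
For $z=2$ this is immediate. For $z=1$, Cauchy--Schwarz gives $Z\le2(\Psi\sum_{T}w_xr_x)^{1/2}$, and we use Lemma~\ref{lem:sample}(a). By Minkowski's inequality, for every $C$,
\[
\big|\cost(\widetilde T,C,w)^{1/z}-\cost(T,C,w)^{1/z}\big|\le Z^{1/z}.
\]

If $\OPT>0$, then $\OPT\ge1/2$ and so $\eta K=O(L^3)\,\OPT$. Together with Lemma~\ref{lem:sample}(b), this bounds the relative error by $O(\eps_0L^3)\le\eps$.

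If $\OPT=0$, then $\eta=\eta_0$ and $Z<1$. All weights are at least $1$, so $\tilde x=x$ for all $x\in T$. Also $\rho_0<1$, so each group consists of equal points. Lemma~\ref{lem:sample}(a) then shows that the output is an $\eps_0$-coreset.
\end{proof}

\subsection{Byzantine nodes and arbitrary assignments}\label{subsec:every}
Two coresets can be compared without access to the data. This lets us use the usual reduction from errors to erasures.

\begin{lemma}\label{lem:byz}
Under the hypothesis of Theorem~\ref{thm:coreset}, there is a $(t,b)$-resilient protocol that returns an $\eps$-coreset and has the same bound on the message lengths.
\end{lemma}
\begin{proof}
Run Algorithm~\ref{alg:main} with accuracy $\gamma=\eps/4$, and condition on its success for the uncorrupted messages. The coordinator keeps $s-t$ of the received messages. Call a set of $s-t-b$ of them \emph{consistent} if the decoder returns a weighted set on each of its subsets of size $s-\bt$, and the costs of any two of these outputs are within a factor $(1+\gamma)/(1-\gamma)$ for every $C$ with $|C|\le k$.

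A set of honest messages is consistent, so a consistent set exists. Every consistent set contains $s-\bt$ honest messages, and these yield a $\gamma$-coreset. Thus each of its outputs has cost between $(1-\gamma)^2/(1+\gamma)$ and $(1+\gamma)^2/(1-\gamma)$ times $\cost(P,C)$. The coordinator finds a consistent set by exhaustive search and returns one of these outputs.
\end{proof}

\begin{theorem}\label{thm:every}
Let $A$ be any assignment of redundancy at most $\ell$.
\begin{enumerate}
\item[(a)] If $d\ge4\log_2(2k)$, every $(t,b)$-resilient protocol with a finite approximation factor has rates $4W_i/d$ that satisfy Property~\ref{prop:hall}.
\item[(b)] If $m\in(0,k]^s$ satisfies Property~\ref{prop:hall}, some $(t,b)$-resilient protocol returns an $\eps$-coreset with
$W_i=\tO\big(\eps^{-8}(\ell m_i(d+\bt)+k+\bt)\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lem:converse}. Part (b) follows from Lemmas~\ref{lem:hallroute} and~\ref{lem:byz}.
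\end{proof}

Capping the rates at $k$ preserves Property~\ref{prop:hall}, so the upper limit in (b) loses nothing.

\begin{remark}
The fractional and cyclic repetition assignments of \cite{TLDK} have at most $s$ distinct columns. If $n\ge ks$, some $k$ points therefore have the same holders. For $d\ge4\log_2(2k)$, part (a) then forces messages of $\Omega(kd/(\ell-\bt))$ bits. To do better, the assignment must expand.
\end{remark}

\subsection{Construction of assignment matrix}\label{subsec:construction}
Choose the sets $\cala_x$ independently and uniformly among the $\ell$-subsets of $[s]$. This is a fixed-weight version of the random assignment in \cite{GMR}. Each node stores $n\ell/s$ points in expectation. For this matrix we can avoid the factor $\ell$ lost in Lemma~\ref{lem:hallroute}.

\begin{lemma}\label{lem:random}
Let $\bt<\ell\le s$. With probability at least $1/2$, the random assignment has Property~\ref{prop:route} for a common rate $m=O(\lambda^*\log^4(2ns))$, where $\lambda^*$ is defined in \eqref{eq:lambda}.
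\end{lemma}

\begin{theorem}\label{thm:tradeoff}
Let $2\le k\le n$, $\bt<\ell\le s$ and $d\ge4\log_2(2k)$.
\begin{enumerate}
\item[(a)] For every assignment of redundancy at most $\ell$, every $(t,b)$-resilient protocol with a finite approximation factor has $\max_iW_i\ge\lambda^*d/12$.
\item[(b)] There is an assignment of redundancy $\ell$ and a $(t,b)$-resilient protocol that returns an $\eps$-coreset with
$\max_iW_i=\tO\big(\eps^{-8}(\lambda^*(d+\bt)+k+\bt)\big)$.
\end{enumerate}
If also $d\ge s(1+\bt/k)$, the optimal message length is $\tT(\lambda^*d)$ for every fixed approximation factor above $1$.
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:converse}, the common rate $m=4\max_iW_i/d$ has Property~\ref{prop:hall}. A single point gives $m\ge1/(\ell-\bt)$.

Let $\theta=(k/n)^{1/\ell}$ and $u=\ell+\lceil(s-\ell)\theta\rceil\le s$. A uniformly random set of $u$ nodes contains $\cala_x$ with probability at least
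\[
\prod_{a=0}^{\ell-1}\frac{u-a}{s-a}\ge\theta^\ell=\frac kn.
\]
So some $u$ nodes contain all holders of $k$ points, and $m\ge k/(u-\bt)$. Since $u-\bt\le2(\ell-\bt+(s-\ell)\theta)$, the two bounds give $\lambda^*\le3m$.

(b) Fix a matrix given by Lemma~\ref{lem:random} and apply Lemma~\ref{lem:byz}.

Finally, $\lambda^*\ge k/s$. Hence $d\ge s(1+\bt/k)$ implies both $\bt\le d$ and $k+\bt\le\lambda^*d$.
\end{proof}

\begin{remark}
The factor $(k/n)^{1/\ell}$ in (a) relies on the data being chosen with knowledge of $A$. If $A$ is instead drawn independently of the data, it can be fixed with the other coins in the proof of Lemma~\ref{lem:converse}. Taking $S$ to be the first point, and then the first $k-1$ points, gives the bound $\Omega(d/(\ell-\bt)+kd/(s-\bt))$. This is still $\Omega(\lambda^*d)$ when $\ell\ge\log_2(n/k)$.
\end{remark}

\section{Conclusion and Future directions}
In high dimension and at fixed accuracy, Theorem~\ref{thm:tradeoff} determines the tradeoff among redundancy, faults and one-round communication for $k$-median and $k$-means, up to polylogarithmic factors.

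Several questions remain open. In low dimension the lists dominate the message, and we have no matching lower bound for them under redundancy. We do not claim that $\eps^{-8}$ is the right dependence, and we do not know whether the factor $\ell$ in Theorem~\ref{thm:every}(b) is needed. Our routings come from maximum flows, but the Byzantine decoder is an exhaustive search, and an efficient one would be useful. It would also be interesting to obtain similar bounds for the PCA and subspace clustering problems considered in \cite{GMR}.

\appendix

\section{Missing proofs from Section~\ref{subsec:assignment}}
\begin{proof}[Proof of Lemma~\ref{lem:converse}]
Fix $\calr$ of size $s-\bt$, and first let $1\le|S|\le k-1$. Fix the points outside $S$ so that they occupy exactly $k-|S|$ locations. For each set of $|S|$ other grid locations, form one dataset by placing the points of $S$ there in a fixed order. The number of these datasets is at least
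\[
\big((2^d-k)/k\big)^{|S|}\ge2^{3d|S|/4}.
\]
Each has exactly $k$ locations, so $\OPT=0$ and the only acceptable output is its set of locations. Fix the coins so that at least half of the datasets are \emph{good}, meaning that the output is correct under every action of the adversary.

Two good datasets $P\ne P'$ cannot produce the same messages on $\calr$. To see this, split $[s]\setminus\calr$ into three parts of sizes $t$, $b$ and $b$. Erase the messages of the first part. Give the second part its messages under $P$, and the third its messages under $P'$. The adversary can create this view from either dataset, but the two require different outputs.

Only nodes in $\cala(S)$ have messages that vary among our datasets. Therefore
\[
\sum_{i\in\cala(S)\cap\calr}W_i\ge\tfrac34d|S|-1\ge\tfrac12d|S|.
\]
For $|S|=k$, remove one point from $S$. The sum is then at least $d(k-1)/2\ge dk/4$.
\end{proof}

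\section{Missing proofs from Section~\ref{subsec:coreset}}
We use the following consequence of Bernstein's inequality. Let $V$ be a sum of independent nonnegative terms with $\mathbb EV\le\mu$, and suppose that every nonconstant term is at most $\beta$. Then, for $0<\gamma\le1$,
\begin{equation}\label{eq:chernoff}
\Pr\{|V-\mathbb EV|\ge\gamma\mu\}\le2\exp\big(-\gamma^2\mu/(3\beta)\big).
\end{equation}
A term sampled at rate $q_j$ is nonconstant only if $q_j=\Lambda2^{-zj}<1$.

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
Let $C^*$ be an optimal solution, and assume \eqref{eq:jl} on $P\cup C^*\cup\{0\}$. A $j$-cell has diameter $\rho_j$, which gives the first claim of (a). The other two claims are immediate if $q_j=1$. Otherwise they follow from \eqref{eq:chernoff} and a union bound over guesses, levels and the at most $n$ nonempty cells of each level. Assume (a) from now on.

\emph{Identifying the sample.} Consider a guess with no overflow in $\calr$. By (a), a cell that is crowded at some node is heavy. If a $j$-cell is crowded at no node of $\calr$, each of its points with $h_x\le q_j$ appears in some received list $X'_{i,j}$. The coordinator decides whether this cell is heavy by counting distinct indices. It thus knows all heavy cells, and the $H$-cell of a point determines the level and group of that point.

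If $j(x)\le j<H$, the $(j+1)$-cell of $x$ is not heavy, so it is crowded nowhere. Hence $S_j\cap P_i\subseteq X_{i,j}$, and this also holds for $j=H$. The inclusion $X_{i,j}\subseteq S_j\cup Y_j$ holds by definition. Since $T=\bigcup_jS_j$, the coordinator finds all these index sets and $\widehat\Sigma$.

\emph{List sizes.} All points in a leaf of level $j$ have level $j$, so each leaf contributes at least $1/2$ to $\Sigma$. Thus $\Sigma\ge1/2$, and each level has at most $2\Sigma$ heavy cells. This also bounds the number of crowded cells.

At most $2^{zj}\Sigma$ points have level below $j$. Every other point of $D_{i,j}$ lies in a heavy $j$-cell that contains at most $2\cdot2^{zj}$ points of $P_i$. Therefore $|D_{i,j}|\le5\cdot2^{zj}\Sigma$ for $0\le j\le H+1$. The sets $D_{i,j}$ do not depend on $h$ or $g$, so with high probability
\[
|X'_{i,j}|\le2q_j|D_{i,j}|+2\Lambda,\qquad|X_{i,j}|\le2q_j|D_{i,j+1}|+2\Lambda.
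\]
All lists therefore have size $O(\Lambda\Sigma)$. Given $h$, the nonconstant terms of $\widehat\Sigma$ are at most $1/\Lambda$. By \eqref{eq:chernoff}, with high probability $\Sigma/2\le\widehat\Sigma\le2\Sigma$ for all guesses.

It follows that the selected guess has $\Sigma\le4K$, and that every guess with $\Sigma\le K$ qualifies in Step 4. It remains to show that $\Sigma\le K$ for the smallest guess $\eta\ge\OPT/k$.

\emph{A guess that qualifies.} For $1\le j\le H$, call a $j$-cell \emph{central} if it meets the cube of side $a_j/d'$ centered at $\phi(c)$ for some $c\in C^*$. Over the random shift, one such cube meets $(1+1/d')^{d'}\le3$ cells in expectation. With probability at least $0.99$, there are at most $300kH$ central cells in total.

Points of level $H$ contribute at most $n2^{-zH}\le1$ to $\Sigma$. A point $x$ of level $j-1<H$ lies in a $j$-cell that is not heavy. By (a), the points of level $j-1$ in one such cell contribute at most $2\cdot2^{zj}2^{-z(j-1)}\le8$. If the cell is not central, \eqref{eq:jl} gives
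\[
\dist(x,C^*)\ge\frac{a_j}{4d'}=\frac{r_x}{8(d')^{3/2}}.
\]
In that case $2^{-zj(x)}=r_x^z/\eta\le64(d')^3\dist(x,C^*)^z/\eta$. Altogether,
\[
\Sigma\le1+2400kH+64(d')^3\,\OPT/\eta\le K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
For a group $B$, let $j_B$ be the level of its leaf, and fix a data point $c_B$ in that leaf. All points of the leaf belong to $B$. Every $x\in B$ satisfies
\begin{equation}\label{eq:group}
j(x)\le j_B,\qquad\|x-c_B\|\le r_x.
\end{equation}
Let $U_B=\sum_{x\in B}r_x^{z-2}$. Counting only the points of the leaf,
\begin{equation}\label{eq:mass}
|B|\ge2^{zj_B}/2,\qquad U_B\ge\eta/(2\rho_{j_B}^2).
\end{equation}

\emph{(a)} We have $\mathbb E|T|\le\Lambda\Sigma$. The sum $\sum_Tw_xr_x^z$ has mean $\eta\Sigma$, and its nonconstant terms are at most $\eta/\Lambda$. The sum $\sum_{T\cap B}w_x$ has mean $|B|$, and its nonconstant terms are at most $2|B|/\Lambda$. Apply \eqref{eq:chernoff} to each.

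\emph{(c)} If $j\le j_B$ and $q_j<1$, then $\omega_j=\eta/(\Lambda\rho_j^2)\le2U_B/\Lambda$ by \eqref{eq:mass}. The sum $\sum_{x\in T\cap B}\omega_{j(x)}$ has mean $U_B$. The set $Y_j\cap B$ is empty unless $j<j_B$. Since $\rho_j^{z-2}\le r_y^{z-2}$ when $j(y)>j$, the mean of $\omega_j|Y_j\cap B|$ is at most $U_B$. For the same reason, $\omega_j\sum_{Y_j}r_y^2$ has mean at most $\eta\Sigma$, and its nonconstant terms are at most $\eta/\Lambda$. By \eqref{eq:chernoff}, with high probability, for all $B$ and $j$,
\begin{equation}\label{eq:three}
\sum_{x\in T\cap B}\omega_{j(x)}\ge\frac{U_B}2,\qquad
\omega_j|Y_j\cap B|\le2U_B,\qquad
\omega_j\sum_{y\in Y_j}r_y^2=O(\eta K).
\end{equation}
For any estimates, \eqref{eq:group}, \eqref{eq:three} and Jensen's inequality now give
\begin{align*}
\omega_j\sum_{y\in Y_j}\|y-\hat c_{B(y)}\|^2
&\le O(\eta K)+4\sum_BU_B\|c_B-\hat c_B\|^2\\
&\le O(\eta K)+8\sum_{x\in T}\omega_{j(x)}\|c_{B(x)}-\hat x\|^2\\
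&\le O(\eta K)+16\sum_{x\in T}w_xr_x^z+16\Psi.
\end{align*}
Part (a) completes the bound.

\emph{(b)} Apply \eqref{eq:terminal} with $\gamma=\eps_0$. This changes all costs by a factor $1+O(\eps_0)$. We may therefore work in dimension $d''=O(L/\eps_0^2)$, where $\|x-c_{B(x)}\|\le2r_x$ and the data have diameter at most $D=2\sqrt d\Delta$. For this part, put $w_x=0$ when $x\notin T$.

If $\dist(x,C)\ge D/\eps_0$ for some $x\in P$, then all points have the same cost up to a factor $1\pm O(\eps_0)$, and (a) suffices. Otherwise, discard the centers that serve no point. The remaining ones lie in a fixed ball of radius $2D/\eps_0$. Move them to a net so fine that the cost of each point changes by at most $\eps_0\eta/n$. This leaves $\exp(O(kd''L))=\exp(O(kL^2/\eps_0^2))$ center sets to consider.

Fix one of them, and let $\delta_x=\dist(c_{B(x)},C)^z$. The triangle inequality, together with the AM--GM inequality when $z=2$, gives
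\[
|\dist(x,C)^z-\delta_x|\le8r_x^z/\eps_0+\eps_0\delta_x.
\]
So we can write $\dist(x,C)^z=\delta_x+\xi_x+\xi'_x$, where $|\xi_x|\le8r_x^z/\eps_0$ and $|\xi'_x|\le\eps_0\delta_x$, and neither term depends on $g$. Since $\delta_x$ is constant on each group, (a) gives
\[
\Big|\sum_x(w_x-1)(\delta_x+\xi'_x)\Big|=O(\eps_0)\sum_x\delta_x=O(\eps_0)\,(\cost(P,C)+\eta K).
\]
The terms $(w_x-1)\xi_x$ are independent and centered. Each is $O(\eta/(\eps_0\Lambda))$ in absolute value, and their total variance is $O(\eta^2K/(\eps_0^2\Lambda))$. By Bernstein's inequality, their sum exceeds $\eps_0\eta K$ in absolute value with probability at most $2\exp(-\Omega(\eps_0^4\Lambda K))$. Since $\eps_0^4\Lambda K=\Theta(kL^4/\eps_0^2)$ with a large constant, a union bound over the center sets finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For $i\in\calr$, let $\mathbf e_i=\mathbf x_{i,j}-\mathbf v_{i,j}$ and $G=G_{i,j,\nu}$. Nodes with $\mathbf e_i=0$ contribute no error, so assume $\mathbf e_i\ne0$.

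The variable $\chi_i^2=\|G\mathbf e_i\|^2/\|\mathbf e_i\|^2$ is chi-squared with $N_i$ degrees of freedom. By rotational invariance,
\[
G^TG\mathbf e_i=\chi_i^2\,\mathbf e_i+\chi_i\|\mathbf e_i\|\,\mathbf n_i^\perp,
\]
where $\mathbf n_i^\perp$ is a standard Gaussian vector in $\mathbf e_i^\perp$, independent of $\chi_i$. Let $\zeta_i$ be a further independent standard Gaussian, and put $\mathbf n_i=\mathbf n_i^\perp+\zeta_i\mathbf e_i/\|\mathbf e_i\|$. Then $\mathbf n_i$ is a standard Gaussian vector independent of $\chi_i$, and
\[
\mathbf u_{i,j}=(1+\alpha_i)\mathbf e_i+\sigma_i\mathbf n_i,\qquad
\alpha_i=\frac{\chi_i^2-\zeta_i\chi_i}{N_i}-1,\qquad\sigma_i=\frac{\chi_i\|\mathbf e_i\|}{N_i}.
\]
A chi-squared variable with $N$ degrees of freedom exceeds $N+2\sqrt{N\tau}+2\tau$, or falls below $N-2\sqrt{N\tau}$, each with probability at most $e^{-\tau}$ \cite[Lemma 1]{LM}. Also $|\zeta_i|\le\sqrt{2\tau}$ except with probability $2e^{-\tau}$. Since $N_i\ge M\tau$, except with probability $4se^{-\tau}$ we have
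\[
|\alpha_i|\le8/\sqrt M,\qquad\sigma_i^2\le5\|\mathbf e_i\|^2/N_i\qquad\text{for all }i.
\]

Each $x\in S_j$ is listed by all its holders in $\calr$, and $\sum_if^j_{xi}=1$. Hence
\[
e_x^+=-\Big(\sum_if^j_{xi}\alpha_i\Big)e_x-\sum_if^j_{xi}\sigma_i\mathbf n_i[x].
\]
Given the $\chi_i$, the last sum is a centered Gaussian vector in $\R^d$ with covariance $\sum_i(f^j_{xi}\sigma_i)^2I$. Except with probability $e^{-\tau}$, its squared norm is at most $3(d+\tau)\sum_i(f^j_{xi}\sigma_i)^2$. Using $N_i\ge Mm_i(d+\tau)$, we obtain
\[
\|e_x^+\|^2\le\frac{128}M\|e_x\|^2+\frac{30}M\sum_{i\in\calr}\frac{(f^j_{xi})^2}{m_i}\sum_{y\in X_{i,j}}\|e_y\|^2.
\]
Sum over $x\in S_j$. In the second term, the coefficient of $\|e_y\|^2$ is at most
\[
\frac{30}M\sum_{i\in\cala_y\cap\calr}\frac1{m_i}\sum_{x\in S_j}(f^j_{xi})^2\le\frac{30\lceil|T|/k\rceil}M,
\]
by \eqref{eq:interference} applied to each part of $S_j$.
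\end{proof}

\section{Missing proofs from Section~\ref{subsec:construction}}
\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $\theta=(k/n)^{1/\ell}$, $\ell_0=320\ln n$ and $v=s-\bt$. Call
\[
\max_y\sum_{i\in\cala_y\cap\calr}\sum_{x\in S}f_{xi}^2
\]
the \emph{interference} of a routing. We must bound it by $m$ for all $\calr$ and $S$. Note that $\lambda^*\ge1/(\ell-\bt)+k/v$. A point $x$ that is routed uniformly over its holders in $\calr$ adds at most
\begin{equation}\label{eq:uniform}
1/|\cala_x\cap\calr|\le1/(\ell-\bt)
\end{equation}
to the interference.

\emph{Case 1: $\ell\le\ell_0$.} For a set $U$ of $u$ nodes, the number $V$ of points with $\cala_x\subseteq U$ is binomial with mean at most $\mu=n(u/s)^\ell$. Since $\mathbb E2^V\le e^\mu$, we have $\Pr\{V\ge2\mu+a\}\le2^{-a}$. Take $a=u\log_2(4s)$ and sum over all nonempty $U$. With probability at least $2/3$, every nonempty $S$ then satisfies
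\[
|S|\le2k\big(u/(s\theta)\big)^\ell+u\log_2(4s),\qquad\text{where }u=|\cala(S)|.
\]
Use this bound when $u<s\theta$, and use $|S|\le k$ otherwise. In both cases, $|S|/u\le2k/(s\theta)+\log_2(4s)$. Since $u\ge\ell>\bt$, we have $u-\bt\ge u/\ell\ge1$. Therefore
\[
\frac{|S|}{u-\bt}\le\ell\log_2(4s)+2\ell\min\Big\{k,\frac k{s\theta}\Big\}=O(\ell^2\log(2s))\,\lambda^*,
\]
where the last step uses $\lambda^*\ge1/\ell+k/(\ell+s\theta)$. Lemma~\ref{lem:hallroute} gives Property~\ref{prop:route} with $m=O(\ell^3\log(2s))\lambda^*$.

\emph{Case 2: $\ell\ge s/20$.} Route every point uniformly. If $v\le\ell_0$, the interference is at most $k\le\ell_0k/v$.

Let $v>\ell_0$. For a fixed $\calr$, the hypergeometric variable $|\cala_x\cap\calr|$ has mean at least $v/20$. By the Chernoff bound, it is below $v/40$ with probability at most $e^{-v/160}$. The probability that some $\calr$ has $a=\lceil320\ln(4s)\rceil$ such points is at most
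\[
s^v(ne^{-v/160})^a\le s^ve^{-va/320}\le4^{-v}.
\]
Outside this event, \eqref{eq:uniform} bounds the interference by $a/(\ell-\bt)+40k/v$.

\emph{Case 3: $\ell_0<\ell<s/20$.} Say that a set $U$ of nodes \emph{captures} $x$ if $|\cala_x\cap U|\ge\ell/2$. For $|U|\le s/10$, this has probability at most $2^\ell10^{-\ell/2}\le e^{-0.4\ell}/n$. Let $\gamma=5\ln(4s)/\ell$. The probability that some set of size $u\le s/10$ captures at least $\gamma u$ points is at most $s^ue^{-0.4\ell\gamma u}\le16^{-u}$. Thus, with probability at least $14/15$,
\begin{equation}\label{eq:capture}
\text{every $U$ with $|U|\le s/10$ captures at most $\gamma|U|$ points.}
\end{equation}

Fix $\calr$ and $S$, and let $Q=[s]\setminus\calr$, so that $|Q|<\ell$. At most $\gamma\ell=O(\log s)$ points are captured by $Q$. Route those in $S$ uniformly. By \eqref{eq:uniform}, they contribute $O(\log s)/(\ell-\bt)$.

Let $S'$ be the rest of $S$. Each of its points has more than $\ell/2$ holders in $\calr$. We claim that $S'$ has a routing with
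\[
f_{xi}\le4/\ell\qquad\text{and}\qquad\sum_xf_{xi}\le\mu:=20k/s+5\gamma.
\]
By the max-flow min-cut theorem, it suffices to show that, for all $U\subseteq\calr$,
\begin{equation}\label{eq:cut}
\sum_{x\in S'}\max\Big\{0,\ 1-\frac4\ell\,\big|\cala_x\cap(\calr\setminus U)\big|\Big\}\le\mu|U|.
\end{equation}
If $|U|\le\ell/4$, the left side is zero. If $|U|\ge s/20$, it is at most $k\le\mu|U|$. In the remaining range, $|Q\cup U|\le\min\{5|U|,s/10\}$. Every point with a nonzero term is captured by $Q\cup U$, so \eqref{eq:capture} bounds the left side by $5\gamma|U|$. This proves \eqref{eq:cut}.

The routing of $S'$ has interference at most $\ell\cdot(4/\ell)\cdot\mu=4\mu$. The total interference is therefore $O(k/s+\log s/(\ell-\bt))=O(\lambda^*\log s)$.
\end{proof}

\end{document}
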